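# Two-Phase Material Laws Realized by Multi-dimensional Sum-Up Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Sum-Up Rounding (SUR) needs a control-to-state map that turns weak-* convergence into norm convergence. This fails if a binary control selects one of two conductivities $0<a<b$ in the principal part of an elliptic equation, and the limit of the rounded states then depends on the rounding grids. We ask which interpolations $A(\theta)$ between the two conductivities SUR reproduces on some order conserving dissection of the unit cube that is independent of the relaxed control. For continuous $A$ and relaxed controls of bounded variation, we give a necessary and sufficient condition. In two dimensions, $A(\theta)$ must be the effective conductivity of a composite with volume fraction $\theta$, and Keller's duality $A(1-\theta)=ab\,A(\theta)/\det A(\theta)$ must hold. If the rounding threshold is moved from $1/2$ to $1$, the first condition alone is necessary and sufficient in every dimension $d\ge2$. Our grids contain cells of very different sizes, and we obtain no rates.

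**Key words.** Mixed-Integer PDE-Constrained Optimization, Sum-Up Rounding, Homogenization

**AMS subject classifications.** 49M20, 49J45, 35B27, 90C59, 37E10

## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$, let $0<a<b$, and let $f\in L^2(\Omega)$. We study the Mixed-Integer Optimal Control Problem (MIOCP)

$$
\text{(BC)}\qquad \inf_{y,\omega}J(y)\quad\text{s.t.}\quad-\operatorname{div}(\sigma(\omega)\nabla y)=f,\quad y\in H_0^1(\Omega),\quad\omega\in\{0,1\}\text{ a.e.},
$$

where $\sigma(\omega):=a+(b-a)\omega$ and $J:L^2(\Omega)\to\mathbb R$ is continuous. A relaxation has to assign conductivities to fractional controls. We call a continuous map $A$ from $[0,1]$ to the symmetric $d\times d$ matrices a *material law* if $aI\le A\le bI$, $A(0)=aI$ and $A(1)=bI$. Every material law gives a relaxation

$$
\text{(RC)}\qquad \inf_{x,\alpha}J(x)\quad\text{s.t.}\quad-\operatorname{div}(A(\alpha)\nabla x)=f,\quad x\in H_0^1(\Omega),\quad\alpha\in[0,1]\text{ a.e.}
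$$

We write $y(\omega)$ and $x(\alpha)$ for the states. For controls in the right-hand side, Manns and Kirches [13] analyze the following procedure.

> **Algorithm 1.1** Relaxation and rounding, after [13]
>
> **for** $n=1,2,\dots$ **do**
> 1. Refine the rounding grid $S^{(n-1)}$ to $S^{(n)}$.
> 2. Compute $\alpha^{(n)}$ from the $n$-th discretization of (RC).
> 3. Set $\omega^{(n)}:=\mathrm{SUR}(\alpha^{(n)},S^{(n)})$ and $y^{(n)}:=y(\omega^{(n)})$.

They extend SUR from time intervals [16] to *order conserving domain dissections* and prove $\alpha^{(n)}-\omega^{(n)}\rightharpoonup^*0$. Compactness of the solution operator then gives convergence of the states. The compactness argument is developed further in [10] and applied to a lower-order coefficient in [12]. Randomized roundings are studied in [11].

For (BC), the weak-* limit of the controls does not determine the limit of the states. Let $d=2$ and $\alpha\equiv1/2$, and use dyadic squares, on which SUR alternates between $1$ and $0$. Along the Hilbert curve, as in [13], it draws a checkerboard, whose effective conductivity is $\sqrt{ab}\,I$ [4, 9]. Along the Morton (Z) order, which is also order conserving, it draws stripes, whose effective conductivity is anisotropic. This raises a question: *for which material laws is there one sequence of grids on which SUR reproduces the states of (RC), whatever the relaxed control is?*

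Bendsøe and Sigmund [2] ask when an interpolation law corresponds to actual composites, and de-homogenization methods such as [15] build a microstructure from a given relaxed design. Our problem differs in that the cells and their order are fixed first. The relaxed control can influence the microstructure only through the scalar recursion of SUR. We know of no earlier work on this question.

**Contribution.** Theorem 5.2 characterizes the material laws for which such grids exist. One dissection then works for all relaxed controls of bounded variation, and it can be chosen to work uniformly on any prescribed sequence of $L^1$-compact sets of relaxed controls.

Besides the bounds that every composite obeys, there is exactly one obstruction: the microstructures for $\theta$ and $1-\theta$ must arise from each other by interchanging the phases. For $d=2$ and $A=\mu I$, the complete condition is

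$$
\mu(\theta)\,\mu(1-\theta)=ab\quad\text{and}\quad\frac{\mu(\theta)-a}{\mu(\theta)+a}\ge\theta\,\frac{b-a}{b+a}\qquad\text{for all }\theta\in[0,1].\tag{1.1}
$$

It holds for $\mu(\theta)=a^{1-\theta}b^\theta$ and for exactly one member of the RAMP family [17]. The obstruction disappears if the threshold $1/2$ in SUR is replaced by $1$. We deduce convergence of Algorithm 1.1 on these grids and show that uniform grids do not suffice for the theorem, however they are ordered.

**Structure of the remainder.** Section 2 recalls SUR, and Section 3 provides the tools from homogenization. Section 4 is the core of the proof. It selects cell volumes for which the output of SUR is nearly constant on short intervals of inputs, and nearly independent between different intervals. Section 5 arranges these cells so that each interval draws its own microstructure. Section 6 contains examples, and Section 7 concludes.

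**Notation.** We write $\lambda$ for the Lebesgue measure and $\mathbb T=\mathbb R/\mathbb Z$. Relaxed and binary controls are measurable functions on $\Omega$ with values in $[0,1]$ and $\{0,1\}$. Scalar coefficients are identified with multiples of $I$. Boxes and cubes are axis-parallel, and partitions are understood up to null sets. A box is *regular* if its side lengths differ by a factor of at most two. Every finite union of boxes can be partitioned into finitely many arbitrarily small regular boxes.

## 2. How does SUR act on two phases?

**Definition 2.1** ([13, Def. 4.3]). *A **rounding grid** is a finite ordered partition of $\Omega$ into Borel sets of positive measure, called cells. A sequence of rounding grids is an **order conserving domain dissection** if*

1. *the largest cell volume tends to zero,*
2. *each cell is a union of at least two consecutive cells of the next grid, and*
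3. *each cell fills at least a fixed fraction of some ball that contains it.*

**Definition 2.2.** *Let $t\in\{1/2,1\}$. Given volumes $v_k>0$, inputs $\theta_k\in[0,1]$ and an initial **deviation** $u_0$, set*

$$
w_k:=\begin{cases}1&\text{if }u_{k-1}+v_k\theta_k\ge t\,v_k,\\0&\text{otherwise,}\end{cases}\qquad u_k:=u_{k-1}+v_k(\theta_k-w_k).\tag{2.1}
$$

*Equality in the test is called a **tie**. For a grid $S=(S_k)_k$ and a relaxed control $\alpha$, let $u_0=0$, let $v_k=\lambda(S_k)$, and let $\theta_k$ be the mean of $\alpha$ on $S_k$. Then $\mathrm{SUR}_t(\alpha,S)$ is the binary control with value $w_k$ on $S_k$.*

$\mathrm{SUR}_{1/2}$ is the algorithm of [13, Def. 4.1] applied to $(\alpha,1-\alpha)$, and $\mathrm{SUR}_1$ is a one-sided variant. Multiplying all volumes and deviations by a positive constant does not change the values $w_k$. However ties are broken, the two cases in (2.1) give

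$$
|u_k|\le\max\{|u_{k-1}|,v_k\}.\tag{2.2}
$$

This is the estimate required in [13, Lemma 4.4], which yields the following.

**Proposition 2.3.** *For an order conserving domain dissection and any relaxed controls $\alpha^{(n)}$, we have $\alpha^{(n)}-\mathrm{SUR}_t(\alpha^{(n)},S^{(n)})\rightharpoonup^*0$ in $L^\infty(\Omega)$.* ∎

## 3. State vector convergence for oscillating coefficients

Let $\mathcal M$ be the set of measurable symmetric matrix fields $B$ on $\Omega$ with $aI\le B\le bI$. Let $y_{B,f}\in H_0^1(\Omega)$ solve $-\operatorname{div}(B\nabla y)=f$, and set

$$
d_H(B,B'):=\sup\{\|y_{B,f}-y_{B',f}\|_{L^2}:\|f\|_{L^2}\le1\}.
$$

We use the following classical facts, see [1, 18].

* **(H1)** $(\mathcal M,d_H)$ is a compact metric space, and its convergence is H-convergence.
* **(H2)** If $d_H(B_n,B)\to0$, $z_n\rightharpoonup z$ in $H^1(\Omega)$, and $\operatorname{div}(B_n\nabla z_n)$ converges in $H^{-1}(\Omega)$, then $B_n\nabla z_n\rightharpoonup B\nabla z$ in $L^2$.
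* **(H3)** There are $C,\gamma>0$ with $d_H(B,B')\le C\|B-B'\|_{L^1}^\gamma$. This follows from Meyers' uniform estimate $\|\nabla y_{B,f}\|_{L^p}\le C\|f\|_{L^2}$ for some $p>2$ [6, 14].
* **(H4)** If $d=2$ and $d_H(B_n,B)\to0$, then $B_n/\det B_n$ H-converges to $B/\det B$. This is the duality of Keller and Dykhne [4, 9].

Let $\mathcal G_\theta$ be the set of pairs $(B,B')$ of constant matrices for which there are binary controls $\chi_n\rightharpoonup^*\theta$ with

$$
d_H(\sigma(\chi_n),B)\to0\quad\text{and}\quad d_H(\sigma(1-\chi_n),B')\to0.
$$

The set $G_\theta$ of first components is the usual G-closure. Murat and Tartar, and Lurie and Cherkaev, determined it explicitly, see [1, Thm. 2.2.13]. By a diagonal argument, the graphs of $\theta\mapsto\mathcal G_\theta$ and $\theta\mapsto G_\theta$ are closed.

**Definition 3.1.** *A material law $A$ is **$1$-admissible** if $A(\theta)\in G_\theta$ for all $\theta$. It is **$\frac12$-admissible** if $(A(\theta),A(1-\theta))\in\mathcal G_\theta$ for all $\theta$.*

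The next lemma is a standard application of oscillating test functions. For a cube $Q\subset\Omega$, let $B^Q$ denote $B|_Q$, transported to $\Omega$ by translation and dilation.

**Lemma 3.2.** *Let $B_n,\bar A\in\mathcal M$. Let $\mathcal Q_n$ be finite families of disjoint cubes in $\Omega$ whose largest diameter tends to $0$ and whose total volume tends to $1$. Assume that there are constant matrices $A_Q\in\mathcal M$ with*

$$
\max_{Q\in\mathcal Q_n}d_H(B_n^Q,A_Q)\to0\quad\text{and}\quad\sum_{Q\in\mathcal Q_n}\int_Q|\bar A-A_Q|\,d\lambda\to0.
$$

*Then $d_H(B_n,\bar A)\to0$.*

*Proof.* Fix $\xi\in\mathbb R^d$. For $B\in\mathcal M$ and a constant $A_0\in\mathcal M$, let $\varphi\in H_0^1(\Omega)$ solve $\operatorname{div}B(\xi+\nabla\varphi)=0$. Let $\psi\in H^1(\Omega)$ be such that $g:=B\nabla\psi-A_0\xi$ is orthogonal to the gradients of all $H^1$ functions. With $e:=\xi+\nabla\varphi-\nabla\psi$, we have $B(\xi+\nabla\varphi)=A_0\xi+g+Be$ and

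$$
\int_\Omega Be\cdot e=\int_\Omega B(\xi+\nabla\varphi)\cdot\xi-2A_0\xi\cdot\xi+\int_\Omega A_0\xi\cdot\nabla\psi.
$$

If $B$ and $A_0$ tend to the same constant matrix $A_*$, then (H2) gives $B(\xi+\nabla\varphi)\rightharpoonup A_*\xi$ and $\nabla\psi\rightharpoonup\xi$, so the right-hand side tends to zero. By compactness, $\|e\|_{L^2}\to0$ uniformly as $d_H(B,A_0)\to0$.

We carry out this construction on each $Q\in\mathcal Q_n$ and extend by zero. This gives $\varphi_n\in H_0^1(\Omega)$ and divergence-free fields $g_n$ with

$$
B_n(\xi+\nabla\varphi_n)-g_n\to\bar A\xi\quad\text{in }L^2.
$$

Both $\nabla\varphi_n$ and $g_n$ are bounded in $L^2$ and have mean zero on each cube, so they converge weakly to zero. By (H2), every accumulation point $B$ of $(B_n)_n$ satisfies $B\xi=\bar A\xi$. Now (H1) proves the claim. ∎

## 4. SUR on cells of unequal volume

This section concerns only the recursion (2.1). We fix $t\in\{1/2,1\}$ and a finite union $\Theta\subset(0,t)$ of compact intervals, and we identify $U:=[t-1,t)$ with $\mathbb T$.

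Two known phenomena guide the construction. On equal cells, (2.1) is first-order $\Sigma\Delta$ modulation and rotates the circle, see [7]. Flat pieces or leakage lock such maps onto periodic orbits [3, 5]. We create flat pieces with tiny cells and show that the phase on the periodic orbit can be prescribed separately for different intervals of inputs.

### 4.1. Words and rotations

A *word* is a finite sequence of the following letters, read from left to right. For a constant input $\theta\in\Theta$, it acts on the deviation $u\in\mathbb R$, and we call this a *run*.

* The letter $\mathsf C(v)$ performs one step of (2.1) with volume $v$.
* The *dust* letter $\mathsf D(s)$, $s\ge0$, idealizes many tiny cells of total volume $s$. It maps $u\ge0$ to $\max\{0,u-s(1-\theta)\}$ and $u\le0$ to $\min\{0,u+s\theta\}$.

The letter $\mathsf D(s)$ *captures* $u$ if $-s\theta\le u\le s(1-\theta)$, that is, if it maps $u$ to $0$. The capture is *strict* if both inequalities are. Near a run without ties, the values of the letters $\mathsf C$ are constant, and all deviations depend continuously on $\theta$, $u$ and the volumes.

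**Lemma 4.1** (Stability). *Let a word have no ties for any $(\theta,u)$ in a compact set $C$. Then there is $\delta>0$ with the following property. Replace each dust letter by at least $1/\delta$ equal cells of the same total volume. If $(\theta,u)\in C$, $|\theta_k-\theta|\le\delta$ and $|u_0-u|\le\delta$, then (2.1) gives the letters $\mathsf C$ the same values as the run from $(\theta,u)$, however ties are broken.*

*Proof.* Let $\mathsf D(s)$ be replaced by cells of volume $v$. On them, the deviation moves toward zero at rate $1-\theta_k$ or $\theta_k$ per unit volume until it enters $[-v,v]$, where it stays by (2.2). The result differs from that of $\mathsf D(s)$ by at most $\delta s+2v$. Moreover, $\mathsf D(s)$ is $1$-Lipschitz in $u$. The margins in the tests at the letters $\mathsf C$ are continuous and positive on $C$, hence bounded below. The claim follows by induction over the letters. ∎

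Given $R\ge1$, choose an integer $\beta$ such that

$$
R+(\beta-s)\theta<t(\beta-s)\quad\text{and}\quad\beta\theta>R+1\qquad\text{for all }\theta\in\Theta,\ s\in[0,1].
$$

For $|u|\le R$, the word $\mathsf C(\beta-s)\mathsf D(s)$ has no tie and maps $u$ to $u+\beta\theta-s>0$. The letter $\mathsf C(1)$ adds $\theta$ modulo one, maps $U$ to $U$, and lowers any deviation $u\ge t$ by $1-\theta$. Hence there is an integer $L$ such that, for every integer $\ell\ge0$, the *rotation*

$$
\mathsf R_\ell(s):=\mathsf C(\beta-s)\,\mathsf D(s)\,\mathsf C(1)^{L+\ell}
$$

maps $[-R,R]$ into $U$ and acts as

$$
u\mapsto u+(\beta+L+\ell)\theta-s\pmod1.\tag{4.1}
$$

We take $R=1$ unless stated otherwise. The last $\ell$ letters are the *payload* of the rotation. Each of them receives the value $1$ exactly when the initial deviation lies in a certain arc of length $\theta$.

A *random word* consists of rotations, dust letters of fixed volume, and letters $\mathsf C$ of fixed volume that always receive $0$ without a tie. The parameters of the rotations are taken from independent variables $s_1,s_2,\dots$, each uniform on a nondegenerate compact subinterval of $[0,1]$. A variable may be used repeatedly. All runs start in $U$, and every rotation is entered within its range $[-R,R]$.

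**Lemma 4.2.** *For fixed $(\theta,u)$, the run of a random word almost surely has no ties, and every capture directly after a rotation is almost surely strict.*

*Proof.* Count $\mathsf C(\beta-s_i)\mathsf D(s_i)$ as one step. By induction, every deviation has the form $c-\sum_in_is_i$, with integers $n_i\ge0$ and with $c$ in a countable set that is independent of $s$. Before and after each unit cell of a rotation with parameter $s_i$, we have $n_i\ge1$. The exceptional parameters thus lie on countably many hyperplanes. ∎

The following lemma will remove the randomness.

**Lemma 4.3** (Sampling). *Let $X$ be a compact box with the uniform probability measure. Let $O\subset\Theta\times X$ be relatively open, and let all sections $O_\theta$ have measure greater than $1-\varepsilon$. For every large $P$, there are $s^1,\dots,s^P\in X$ and finite unions of compact intervals $C_j$ with $C_j\times\{s^j\}\subset O$ such that each $\theta\in\Theta$ lies in at least $(1-\varepsilon)P$ of the $C_j$.*

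*Proof.* Each $O_\theta$ contains a finite union $X_\theta$ of compact boxes of measure greater than $1-\varepsilon$. There is a compact interval $N_\theta$, a neighborhood of $\theta$ in $\Theta$, with $N_\theta\times X_\theta\subset O$. Select finitely many $N_\theta$ that cover $\Theta$. Let $(s^j)_j$ be equidistributed in $X$, and let $C_j$ be the union of the selected $N_\theta$ with $s^j\in X_\theta$. ∎

### 4.2. Locking the deviation

For $m\ge3$, $\kappa:=m^{-2/3}$ and $s$ uniform on $[0,1]^m$, define

$$
\mathsf H_\ell(s):=\mathsf R_\ell(s_1)\mathsf D(\kappa)\;\mathsf R_0(s_2)\mathsf D(\kappa)\cdots\mathsf R_0(s_m)\mathsf D(\kappa).
$$

Let $\Phi_\ell:\mathbb T\to\mathbb T$ be the induced map, which depends on $\theta$ and $s$.

**Lemma 4.4.** *For $\varepsilon>0$, there is $m$ such that for all $\theta\in\Theta$ and $\ell\ge0$ the following statements hold with probability greater than $1-\varepsilon$.*

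1. *Every run that starts in $U$ is captured by one of the letters $\mathsf D(\kappa)$.*
2. *$\Phi_\ell$ has a cycle of length at most $m$. The fraction of its points in any arc differs from the length of the arc by at most $\varepsilon$.*
3. *The iterate $\Phi_\ell^{m!}$ moves no point of $\mathbb T$ by more than $\varepsilon$.*

*Proof.* For a fixed initial deviation, the deviations $z_1,\dots,z_m$ in front of the letters $\mathsf D(\kappa)$ are independent and uniform on $U$ by (4.1).

*First claim.* The captured part of $U$ is an interval $Z$ of length $\kappa'\ge(1-\max\Theta)\kappa$. On each component of $U\setminus Z$, the dust acts as a translation. Thus the runs that escape the first $j$ letters $\mathsf D(\kappa)$ occupy a finite number $n_j$ of arcs, of expected total length at most $(1-\kappa')^j$. Here $n_0=1$.

In the next step, each arc is rotated uniformly and intersected with the components of $U\setminus Z$. A resulting piece begins either at the left endpoint of the rotated arc, which then avoids the interior of $Z$, or at one of the two points $t-1$ and $\max Z$. Hence

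$$
\mathbb En_{j+1}\le(1-\kappa')\,\mathbb En_j+2(1-\kappa')^j.
$$

It follows that $\mathbb P(n_m>0)\le(2m+1)(1-\kappa')^{m-1}$, which tends to zero uniformly in $\theta$ and $\ell$.

*Second claim.* The letter $\mathsf D(\kappa)$ maps $U$ monotonically into itself. It therefore has a nondecreasing lift $u\mapsto u+g(u)$, where $g$ is $1$-periodic and $|g|\le\kappa$. So $\Phi_\ell$ has a nondecreasing lift

$$
\tilde\Phi(u)=u+\rho+\sum_{j=1}^m\Big(g(z_j)-\int_0^1g\Big),
$$

where $\rho$ does not depend on $u$ and is uniform modulo one. The sum has variance at most $m\kappa^2=m^{-1/3}$. Chebyshev's inequality at $k$ equidistant points and monotonicity give

$$
\sup_u|\tilde\Phi(u)-u-\rho|\le2/k\tag{4.2}
$$

with probability at least $1-k^3m^{-1/3}$.

By Weyl's theorem, there is $n$ such that, with probability greater than $1-\varepsilon/2$, the points $0,\rho,\dots,(n-1)\rho$ have discrepancy at most $\varepsilon/2$ with respect to arcs. Choose $k\ge8n/\varepsilon$. Then choose $m$ so large that (4.2) and the first claim both hold with probability at least $1-\varepsilon/2$.

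On the intersection of these events, $\Phi_\ell$ takes at most $m$ values, one for each possible capturing letter. So it has a cycle of length $q\le m$. The uniform measure $\mu$ on the cycle is invariant, which gives

$$
\mu(E)=\int\frac1n\#\{0\le i<n:\Phi_\ell^i(u)\in E\}\,d\mu(u).
$$

By (4.2), $\Phi_\ell^i(u)$ is within $2n/k\le\varepsilon/4$ of $u+i\rho$. Hence $|\mu(E)-\lambda(E)|\le\varepsilon$ for all arcs $E$.

*Third claim.* The gaps of the cycle have length at most $\varepsilon$ by the second claim. Since $q$ divides $m!$, a nondecreasing lift of $\Phi_\ell^{m!}$ fixes all lifts of the cycle points. It maps the closure of each gap into itself. ∎

### 4.3. Prescribing the deviation

A continuous map $F:\Theta\times\mathbb T\to\mathbb T$ is *programmable* if for every $\varepsilon>0$ there is a random word with the following property. For every $(\theta,u)\in\Theta\times U$, its run ends in $U$, and with probability greater than $1-\varepsilon$ it ends at distance less than $\varepsilon$ from $F(\theta,u)$ in $\mathbb T$.

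Compositions in the variable $u$ of programmable maps are programmable. To see this, concatenate words with independent parameters and use uniform continuity.

**Lemma 4.5.** *Let $\Theta$ be the union of disjoint compact intervals $I_1<\dots<I_r$, and let $c_1,\dots,c_r\in\mathbb T$. The map with $F(\theta,u)=c_i$ for $\theta\in I_i$ is programmable.*

*Proof.* By (4.1), with $s$ drawn from a short interval, $u\mapsto u+\ell\theta+c$ is programmable for all $c$ and all integers $\ell\ge\beta+L$.

Next we obtain negative slopes. For $\ell\ge0$ we have $\Phi_0(u)=\Phi_\ell(u-\ell\theta)$. Hence the word $\mathsf H_0(s)\mathsf H_\ell(s)^{m!-1}$ acts as $u\mapsto\Phi_\ell^{m!}(u-\ell\theta)$. By Lemma 4.4, $u\mapsto u-\ell\theta$ is programmable. Consequently, so are all maps

$$
u\mapsto u+\ell\theta+c,\qquad\ell\in\mathbb Z,\ c\in\mathbb T.\tag{4.3}
$$

Let $\tau\in(0,1)\setminus\Theta$, and let $\Lambda$ be a large integer. For all $(\theta,u)\in\Theta\times U$, the first letter of $\mathsf C(\Lambda(1-\tau))\mathsf D(\Lambda\tau)$ receives $0$ without a tie and leaves a positive deviation. The word then produces

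$$
\max\{0,u+\Lambda(\theta-\tau)\}=\begin{cases}0&\text{if }\theta<\tau,\\u+\Lambda(\theta-\tau)&\text{if }\theta>\tau.\end{cases}
$$

Append a rotation with range $R=\Lambda+1$ and a small random parameter to return to $U$. Compose with $u\mapsto u-\Lambda(\theta-\tau)-c$ beforehand. Afterwards, undo the shift of the appended rotation and add $c$. Both corrections have the form (4.3). This programs the map that equals $c$ for $\theta<\tau$ and $u$ for $\theta>\tau$.

Finally, apply these maps for $i=r,r-1,\dots,1$, with $c=c_i$ and $\tau$ slightly to the right of $I_i$. ∎

### 4.4. Independent outputs

**Proposition 4.6.** *Let $\Theta\subset(0,t)$ be a compact interval and $\varepsilon\in(0,1/8)$. There is a finite list of families of disjoint compact subintervals of $\Theta$, each interval of length at most $\varepsilon$, such that every $\theta\in\Theta$ is covered by a fraction of at least $1-2\varepsilon$ of the families. For each family $I_1,\dots,I_r$, there exist*

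* *volumes $v_1,\dots,v_N$ with sum $V$, and a number $\bar v$ with $v_k\le\bar v\le\varepsilon V$,*
* *a random index $\mathbf k$ with $\mathbb P(\mathbf k=k)=v_k/V$,*
* *mutually independent $\{0,1\}$-valued variables $\zeta_1,\dots,\zeta_r$ on the same probability space, with means $\vartheta_i\in I_i$, and*
* *a number $\delta>0$*

*with the following property. For each $i$ and $\theta\in I_i$, there is an event of probability at least $1-4\varepsilon$ on which*

$$
w_{\mathbf k}=\zeta_i
$$

*holds for every execution of (2.1) with $|\theta_k-\theta|\le\delta$, $|u_0|\le4\bar v$ and arbitrary tie-breaking.*

*Proof. Step 1: the intervals.* Take $m$ from Lemma 4.4. Then choose $\ell$ so large that the payload makes up more than $1-\varepsilon$ of the volume of $\mathsf H_\ell(s)$. Call $(\theta,s)$ *locked* if there are points $p_\nu\in U$, $\nu\in\mathbb Z/q\mathbb Z$, such that

* the run of $\mathsf H_\ell(s)$ from $p_\nu$ has no ties, contains a strict capture and ends in $p_{\nu+1}$, and
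* for each payload letter, the fraction of these $q$ runs that give it the value $1$ differs from $\theta$ by less than $2\varepsilon$.

For every $\theta$, the pair $(\theta,s)$ is locked with probability greater than $1-\varepsilon$. Indeed, take the cycle from Lemma 4.4. The run from a cycle point is the last part of a run of $\mathsf H_\ell(s)^2$ that is started with deviation $0$ behind one of the first $m$ letters $\mathsf D(\kappa)$. Lemma 4.2 applies to these $m$ runs.

Let $(\theta,s)$ be locked. There are $\varrho>0$ with $p_\nu+\varrho<t$ and a neighborhood of $(\theta,s)$ in which all runs from $[p_\nu-\varrho,p_\nu+\varrho]$ have no ties, the same values and the same strict capture. Because of the capture, their final deviation is independent of the initial one, and it is continuous in $(\theta,s)$. We shrink the neighborhood so that this final deviation lies within $\varrho$ of $p_{\nu+1}$ and the bound $2\varepsilon$ persists. All pairs in the neighborhood are then locked, so the locked set is open. Within the neighborhood, repetitions of the word follow the same periodic pattern of values forever.

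Apply Lemma 4.3 to the locked set with $P\ge1/\varepsilon$. Cut each $C_j$ into intervals of length at most $\varepsilon$, each of which lies, together with $s^j$, in one of the neighborhoods just described. Use different cut points for different $j$, and delete small disjoint open intervals around the cut points. Each $\theta$ is lost for at most one $j$. This gives the families, and we discard empty ones.

*Step 2: the volumes.* Fix a family $I_1,\dots,I_r$, and write $\mathsf H$ for its word $\mathsf H_\ell(s^j)$. Let $q_i$, $p_{i,\nu}$ and $\varrho_i$ be the data belonging to $I_i$.

Let $\nu=(\nu_i)_i\in\prod_i\mathbb Z/q_i\mathbb Z$. Apply Lemma 4.5 on $\bigcup_iI_i$ with $c_i=p_{i,\nu_i}+\varrho_i/2$. Together with Lemma 4.2, it gives a random word such that, for each $\theta\in I_i$, with probability greater than $1-\varepsilon$ the run from $0$ has no ties and ends in $(p_{i,\nu_i},p_{i,\nu_i}+\varrho_i)$. This is an open condition. Lemma 4.3 yields words $\mathsf W_{\nu,1},\dots,\mathsf W_{\nu,P'}$, with $P'$ independent of $\nu$, and compact sets $C_{\nu,j}$ of inputs for which $\mathsf W_{\nu,j}$ succeeds. For each $\nu$, every $\theta\in\bigcup_iI_i$ lies in at least $(1-\varepsilon)P'$ of these sets.

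Let $\bar v$ be the largest volume of a letter $\mathsf C$ in $\mathsf H$ and the $\mathsf W_{\nu,j}$. Choose $s^*$ such that $\mathsf D(s^*)$ captures $[-4\bar v,4\bar v]$ for all $\theta\in\Theta$. Concatenate the words

$$
\mathsf D(s^*)\,\mathsf W_{\nu,j}\,\mathsf H^T\tag{4.4}
$$

over all $\nu$ and $j$. We take $T$ so large that $\bar v\le\varepsilon V$ and that the payload of the factors $\mathsf H^T$ has volume at least $(1-\varepsilon)V$.

The word (4.4) has no ties on $C_{\nu,j}\times[-4\bar v,4\bar v]$. Take a common $\delta$ from Lemma 4.1 for these finitely many words, and replace the dust accordingly by cells of volume at most $\bar v$. This defines $v_1,\dots,v_N$. By (2.2), each word (4.4) is entered with $|u|\le4\bar v$, whatever happened before.

*Step 3: the variables.* Condition on $\mathbf k$ being a payload cell of a factor $\mathsf H^T$. Then $\mathbf k$ corresponds to a uniformly distributed tuple $(\nu,j,n,l)$, where $0\le n<T$ is the repetition and $l$ is the position in the payload. Let $\xi_i$ be the value of payload letter $l$ in the run of $\mathsf H$ from $p_{i,\nu_i+n}$ with input in $I_i$. Steps 1 and 2 give $w_{\mathbf k}=\xi_i$ whenever $\theta\in I_i\cap C_{\nu,j}$.

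Pick $\vartheta_i\in I_i$. Given $(j,n,l)$, the $\xi_i$ are independent because the $\nu_i$ are, and their means are within $2\varepsilon$ of $\vartheta_i$. Changing each $\xi_i$ independently with probability at most $2\varepsilon$ produces independent variables $\zeta_i$ with means exactly $\vartheta_i$. For all other cells $\mathbf k$, we draw $(\zeta_i)_i$ from the same product law. The $\zeta_i$ then have this law unconditionally.

The identity $w_{\mathbf k}=\zeta_i$ can fail only if $\mathbf k$ is not such a payload cell, if $\theta\notin C_{\nu,j}$, or if $\zeta_i\ne\xi_i$. These events have probability at most $\varepsilon$, $\varepsilon$ and $2\varepsilon$. ∎

## 5. Approximation relationship of (BC) and (RC)

### 5.1. Arranging the cells

Let $A$ be a $t$-admissible material law and $\varepsilon\in(0,1/8)$. A *template* is a rounding grid that consists of regular boxes of volume at most $\varepsilon^2/2$. It is *$(c,\delta)$-good at $\theta$* if

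$$
d_H(\sigma(\omega),A(\theta))\le c
$$

for every binary control $\omega$ that (2.1) produces on it from $|\theta_k-\theta|\le\delta$ and $|u_0|\le\varepsilon^2/2$.

**Lemma 5.1.** *There is a function $c$, depending only on $A$, with $c(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. For each $\varepsilon$, there are $\delta>0$ and a finite list of templates such that, at every $\theta\in[0,1]$, a fraction of at least $1-3\varepsilon$ of them is $(c(\varepsilon),\delta)$-good.*

*Proof.* We always take $\delta\le\varepsilon/2$. For $\theta\le\varepsilon$, (2.1) and (2.2) give $\int\omega\le3\varepsilon$ on every template. By (H3) and the continuity of $A$, every template is good at such $\theta$. The same holds for $\theta\ge1-\varepsilon$. So let $\theta\in[\varepsilon,1-\varepsilon]$.

Apply Proposition 4.6 with $\Theta=[\varepsilon,1-\varepsilon]$ if $t=1$. If $t=1/2$, apply it with $\Theta=[\varepsilon,1/2-\eta]$ for some $\eta\in(0,\varepsilon]$. We build one template for each family $I_1,\dots,I_r$.

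*Step 1, for $t=1/2$ only: the input $1/2$.* For this input, (2.1) reads $u\mapsto u-\frac v2\operatorname{sgn}u$, with a tie only at $u=0$. For all but finitely many $z\in(0,\bar v)$, the execution on $v_1,\dots,v_N$ from $z$ has no tie and ends at some $z'$ with $0<|z'|\le\bar v$. Fix such a $z$.

Append a cell of volume $2(|z'|+z)$, which leads to $\pm z$. If it leads to $+z$, append a further cell of volume $4z$. The extended list maps $z$ to $-z$. By symmetry, it maps $-z$ to $z$ with complementary values.

Replace the list by two consecutive copies of the extended list, and rename its volumes $v_k$, with sum $V$. A random index $\mathbf k$ now consists of an index of the extended list and an independent fair coin. On the appended cells, we draw $\zeta_1,\dots,\zeta_r$ from their product law. Let $\zeta_0$ be the value of cell $\mathbf k$ in the execution from $z$ with input $1/2$. Because of the coin, $\zeta_0$ has mean $\vartheta_0:=1/2$ and is independent of $(\zeta_1,\dots,\zeta_r)$. The appended cells have volume at most $4\bar v$ each. So the conclusion of Proposition 4.6 persists with $12\varepsilon$ in place of $4\varepsilon$.

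*Step 2: the microstructures.* Since $A$ is $t$-admissible, there are binary controls $\chi_i$ with

$$
d_H(\sigma(\chi_i),A(\vartheta_i))<\varepsilon\quad\text{and, if }t=\tfrac12,\quad d_H(\sigma(1-\chi_i),A(1-\vartheta_i))<\varepsilon.\tag{5.1}
$$

Here $i=0$ is included if $t=1/2$. We choose the $\chi_i$ one after another, each far out in a sequence that converges weakly-* to $\vartheta_i$. Then their joint law under $\lambda$ has total variation distance less than $\varepsilon$ from the product law of the $\zeta_i$. By (H3), we may also assume that all $\chi_i$ are constant on the cubes of one uniform grid. We call these cubes pixels.

We can therefore couple $(\mathbf k,\zeta)$ with a uniformly random pixel $\mathbf Z$ such that $\chi_i(\mathbf Z)=\zeta_i$ for all $i$ with probability at least $1-\varepsilon$. Let $\pi(Z,k):=\mathbb P(\mathbf Z=Z,\mathbf k=k)$.

*Step 3: the template.* Cut each pixel $Z$ into slabs, one of volume $(1-2\varepsilon)\pi(Z,k)$ for each $k$ and one spare slab. The slabs with label $k$ have total volume $(1-2\varepsilon)v_k/V$. For small $h>0$, they thus contain

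$$
n_h:=\lceil(1-3\varepsilon)/(hV)\rceil
$$

disjoint cubes of volume $hv_k$. We also require $4h\bar v\le\varepsilon^2/2$. If $t=1/2$, place one *seed* cube of volume $2hz$ in a spare slab. The remainder of $\Omega$ has volume at least $\varepsilon$. Partition it into regular boxes of volume at most $h'\le h\bar v$.

The template lists first the remainder, then the seed if there is one, and then $n_h$ rounds. The $j$-th round consists of the $j$-th cubes with labels $k=1,2,\dots$, in this order.

*Step 4: its output.* As long as $|u|>h'$, a remainder cell of volume $v$ reduces $|u|$ by at least $v\varepsilon/2$. Hence $|u|\le h'$ after the remainder, and every round starts with $|u|\le4h\bar v$ by (2.2).

Let $\theta\in I_i$, and let $\delta$ be at most the number from Proposition 4.6. Except for pairs $(Z,k)$ of total $\pi$-mass at most $13\varepsilon$, the cube with label $k$ receives the value $\chi_i(Z)$ in every round. The rounds cover a volume of at least $1-3\varepsilon$, so

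$$
\|\omega-\chi_i\|_{L^1}\le16\varepsilon.
$$

By (5.1), (H3) and $|\theta-\vartheta_i|\le\varepsilon$, the template is good at $\theta$, for a function $c$ as claimed. This completes the proof for $t=1$.

Let $t=1/2$. Up to tie-breaking, (2.1) is invariant under $(u,\theta,w)\mapsto(-u,1-\theta,1-w)$. Thus $\|\omega-(1-\chi_i)\|_{L^1}\le16\varepsilon$ if $1-\theta\in I_i$, and the template is good at such $\theta$ too.

Next let $|\theta-1/2|\le\eta'$. After the seed, the deviation is within $h'+2hz(\eta'+\delta)$ of $hz$ or $-hz$. The executions of all $n_h$ rounds from $\pm hz$ with input $1/2$ have no ties. If $h'$, $\eta'$ and $\delta$ are small, the output on the rounds coincides with that of one of these two executions. Hence $\omega$ is within $4\varepsilon$ of $\chi_0$ or $1-\chi_0$ in $L^1$, and in both cases the template is good by (5.1). We take one $\eta'<\eta$ for all families.

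*Step 5, for $t=1/2$ only: closing the gap.* A fraction of at least $1-2\varepsilon$ of the templates is good at $\theta$, unless $\eta'<|\theta-1/2|<\eta$. Carry out the construction $\lceil1/\varepsilon\rceil$ times, each time using the previous $\eta'$ as the new $\eta$. The exceptional sets are then disjoint. Replicate the resulting lists to equal length, merge them, and take the smallest $\delta$. ∎

### 5.2. The realizable laws

**Theorem 5.2.** *Let $\Omega=(0,1)^d$, $d\ge2$, and $t\in\{1/2,1\}$. For a (continuous) material law $A$, the following are equivalent.*

1. *$A$ is $t$-admissible.*
2. *There is an order conserving domain dissection such that $d_H\big(\sigma(\mathrm{SUR}_t(\theta,S^{(n)})),A(\theta)\big)\to0$ for every constant relaxed control $\theta$.*
3. *For every sequence of $L^1$-compact sets $K_n$ of relaxed controls, there is an order conserving domain dissection into regular boxes such that*
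$$
\sup_{\alpha\in K_n}d_H\big(\sigma(\mathrm{SUR}_t(\alpha,S^{(n)})),A(\alpha)\big)\to0.
$$

If these conditions hold, we say that $\mathrm{SUR}_t$ *realizes* $A$. Taking for $K_n$ the relaxed controls of total variation at most $n$ gives one dissection that works for all relaxed controls in $BV(\Omega)$.

*Proof.* Clearly, 3 implies 2.

*2 implies 1.* By Proposition 2.3, $\mathrm{SUR}_t(\theta,S^{(n)})\rightharpoonup^*\theta$, so $A(\theta)\in G_\theta$. Let $t=1/2$. A tie at cell $k$ means $\theta\sum_{j\le k}v_j=v_k/2+\sum_{j<k}v_jw_j$. Hence only countably many $\theta$ produce a tie on any of the grids. For all other $\theta$,

$$
\mathrm{SUR}_{1/2}(1-\theta,S^{(n)})=1-\mathrm{SUR}_{1/2}(\theta,S^{(n)}),
$$

which gives $(A(\theta),A(1-\theta))\in\mathcal G_\theta$. Since $A$ is continuous and the graph of $\theta\mapsto\mathcal G_\theta$ is closed, this extends to all $\theta$.

*1 implies 3.* Let $S$ be a grid of boxes, let $K$ be a compact set of relaxed controls, and let $\varepsilon\in(0,1/8)$. Let the list from Lemma 5.1 have $P$ entries.

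For small $H\le\varepsilon$, pack a maximal rectangular array of cubes $Q$ of side $H$ into each cell of $S$. Divide each $Q$ into $P^d$ congruent *blocks*. Fill the blocks with scaled templates, using each entry of the list $P^{d-1}$ times. Partition the rest of each cell of $S$ into regular boxes of volume at most $\frac12\varepsilon^2(H/P)^d$. Number the new cells so that each cell of $S$ is traversed consecutively, and each block is traversed consecutively in the order of its template. Call the resulting grid $S_\varepsilon$.

By (2.2), every block is entered with a deviation of at most $\varepsilon^2/2$ times its volume, as the definition of a good template requires. Let $\alpha_Q$ be the mean of $\alpha$ on $Q$. The functional

$$
\operatorname{osc}_H(\alpha):=\sum_Q\int_Q|\alpha-\alpha_Q|\,d\lambda
$$

is $2$-Lipschitz on $L^1$ and tends to zero as $H\to0$ for uniformly continuous $\alpha$. It therefore tends to zero uniformly on $K$.

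Every cell in $Q$ has volume at least $c_0\lambda(Q)$, where $c_0>0$ is independent of $H$. So the cubes $Q$ that contain a cell with $|\theta_k-\alpha_Q|>\delta$ have total volume at most $\operatorname{osc}_H(\alpha)/(c_0\delta)$. We can thus fix $H$ such that the following holds for every $\alpha\in K$ and $\omega=\mathrm{SUR}_t(\alpha,S_\varepsilon)$. We have $\operatorname{osc}_H(\alpha)\le\varepsilon$, and the blocks $Q'\subset Q$ with

$$
d_H\big(\sigma(\omega)^{Q'},A(\alpha_Q)\big)\le c(\varepsilon)\tag{5.2}
$$

have total volume at least $1-4\varepsilon$.

We claim that

$$
\sup_{\alpha\in K}d_H\big(\sigma(\mathrm{SUR}_t(\alpha,S_\varepsilon)),A(\alpha)\big)\to0\quad\text{as }\varepsilon\to0.\tag{5.3}
$$

By compactness, it suffices to consider sequences $\varepsilon_j\to0$ and $\alpha_j\to\alpha$ in $K$. Since $A$ is uniformly continuous, Lemma 3.2 applies to the blocks that satisfy (5.2), with $\bar A=A(\alpha)$. So the rounded coefficients converge to $A(\alpha)$. By (H3), so do the $A(\alpha_j)$. This proves (5.3).

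Starting from $S^{(0)}=(\Omega)$, apply the construction with $S=S^{(n-1)}$ and $K=K_n$. Choose $\varepsilon\le1/n$ such that the supremum in (5.3) is at most $1/n$, and set $S^{(n)}:=S_\varepsilon$. These grids satisfy Definition 2.1. ∎

### 5.3. Algorithmic consequences

The following is a counterpart of [13, Thms. 4.7 and 5.1] for controls in the principal part.

**Corollary 5.3.** *Let $A$ be $t$-admissible. Let the controls $\alpha^{(n)}$ in Algorithm 1.1 belong to finite-dimensional spaces that are fixed in advance. Then there is an order conserving domain dissection, independent of $f$ and $J$, for which Algorithm 1.1 with $\mathrm{SUR}_t$ satisfies*

$$
\alpha^{(n)}-\omega^{(n)}\rightharpoonup^*0,\qquad\|y^{(n)}-x(\alpha^{(n)})\|_{L^2}\to0,\qquad J(y^{(n)})-J(x(\alpha^{(n)}))\to0.
$$

*The infima of (BC) and (RC) agree. If $(\alpha^{(n)})_n$ is a minimizing sequence for (RC), then $(\omega^{(n)})_n$ is one for (BC).*

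*Proof.* The relaxed controls in a finite-dimensional space form a compact set $K_n$. Proposition 2.3 and Theorem 5.2 give the first two limits. The third follows because all states lie in a compact subset of $L^2(\Omega)$, on which $J$ is uniformly continuous. Every feasible point of (BC) is feasible for (RC). Conversely, Theorem 5.2 with $K_n=\{\alpha\}$ shows that every objective value of (RC) is a limit of objective values of (BC). ∎

## 6. Examples

### 6.1. Laws in two dimensions

**Corollary 6.1.** *Let $d=2$. Then $\mathrm{SUR}_{1/2}$ realizes a material law $A$ if and only if*

$$
A(\theta)\in G_\theta\quad\text{and}\quad A(1-\theta)=\frac{ab\,A(\theta)}{\det A(\theta)}\qquad\text{for all }\theta\in[0,1].
$$

*For $A=\mu I$, this is equivalent to (1.1).*

*Proof.* For binary $\chi$ we have $\sigma(1-\chi)=ab/\sigma(\chi)$. Hence (H4) gives $\mathcal G_\theta=\{(B,ab\,B/\det B):B\in G_\theta\}$, and Theorem 5.2 applies. The isotropic elements $\mu I$ of $G_\theta$ are those that satisfy the Hashin–Shtrikman bounds [1, 8]

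$$
\frac{\mu-a}{\mu+a}\ge\theta\,\frac{b-a}{b+a},\qquad\frac{b-\mu}{b+\mu}\ge(1-\theta)\,\frac{b-a}{b+a}.\tag{6.1}
$$

If $\mu(\theta)\mu(1-\theta)=ab$, the second bound at $\theta$ is the first bound at $1-\theta$. ∎

**Example 6.2.** Let $d=2$.

1. The law $\mu(\theta)=a^{1-\theta}b^\theta$ is realized by $\mathrm{SUR}_{1/2}$. With $b/a=e^{2s}$, the inequality in (1.1) reads $\tanh(\theta s)\ge\theta\tanh s$, which holds by concavity.
2. The RAMP law $\mu(\theta)=a+(b-a)\theta/(1+q(1-\theta))$ of [17] satisfies (6.1) exactly for $\frac{b-a}{a+b}\le q\le\frac{b-a}{2a}$. The two endpoints give the Hashin–Shtrikman bounds themselves. $\mathrm{SUR}_1$ realizes all of these laws. In contrast, $\mathrm{SUR}_{1/2}$ realizes only the one with $q=\sqrt{b/a}-1$. Indeed, $\mu(1/2)=\sqrt{ab}$ forces this value, which lies in the above interval and gives
$$
\mu(\theta)=\sqrt{ab}\;\frac{(1-\theta)\sqrt a+\theta\sqrt b}{\theta\sqrt a+(1-\theta)\sqrt b},
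$$
so that $\mu(\theta)\mu(1-\theta)=ab$.
3. The laws $\mu(\theta)=a+(b-a)\theta^p$ with $p\ge1$ are realized by neither rule. They violate the second bound in (6.1) if $p=1$, and the first one near $\theta=0$ if $p>1$.

### 6.2. Uniform grids do not suffice

Let $A_{\rm lam}(\theta)$ be the effective conductivity of layers normal to $e_1$ with volume fraction $\theta$. This law is $t$-admissible for both thresholds, and $A_{\rm lam}(\theta)e_d\cdot e_d=\sigma(\theta)$.

**Proposition 6.3.** *Statement 2 of Theorem 5.2 fails for $A_{\rm lam}$ if every $S^{(n)}$ is required to be a uniform grid of cubes, in whatever order.*

*Proof.* Scale the cell volume to one, and let $\psi:\mathbb R\to U$ be the reduction modulo one. For a constant input $\theta\in(0,1)$,

$$
w_k(\theta)=\theta+\psi((k-1)\theta)-\psi(k\theta).
$$

The function $\psi(j\,\cdot)$ has only frequencies divisible by $j$, and $|\hat\psi(1)|=1/(2\pi)$. So for $k<l$, the Fourier coefficient of $w_k-w_l$ at frequency $\max\{k-1,1\}$ has modulus at least $1/(2\pi)$. Any two cells thus receive different values for a set of $\theta$ of measure at least $1/(2\pi)$.

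Let $h$ be the side length of the cells of $S^{(n)}$, let $\omega=\mathrm{SUR}_t(\theta,S^{(n)})$, and set

$$
\Delta_n(\theta):=\int_\Omega\sigma(\omega)-\min_{\varphi\in H_0^1(\Omega)}\int_\Omega\sigma(\omega)|e_d+\nabla\varphi|^2.
$$

Consider an interior face normal to $e_d$ across which $\omega$ jumps. A scaled bump function of suitable sign, supported in the cube of side $h$ centered on this face, lowers the second integral by at least $c_1h^d$ compared with $\varphi=0$. Here $c_1>0$ depends only on $a$, $b$ and $d$. These cubes are disjoint, and there are $h^{-d}(1-h)$ interior faces normal to $e_d$. Therefore

$$
\int_0^1\Delta_n(\theta)\,d\theta\ge\frac{c_1(1-h)}{2\pi}.
$$

If statement 2 held, Proposition 2.3 and (H2) would give $\Delta_n(\theta)\to0$ for all $\theta$. Since $0\le\Delta_n\le b$, this contradicts dominated convergence. ∎

## 7. Conclusion

When a two-valued control acts in the principal part, the rounding grids select the material law. We have determined all continuous laws that order conserving dissections of the unit cube can select. For SUR, the only restrictions are realizability by composites and the symmetry under interchange of the phases, and the one-sided threshold removes the second. For each such law and suitable grids, Algorithm 1.1 turns minimizing sequences of (RC) into minimizing sequences of (BC).

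The grids in the proof are far too fine for computations, and the number of cells that is actually needed remains open. So does the case of more than two phases, because Lemma 4.4 uses the monotonicity of circle maps. For $d\ge3$ and $t=1/2$, the criterion involves the set $\mathcal G_\theta$, for which we have no explicit description.
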